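# The Time Horizon of the Replicator Approximation to Cross' Learning Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Börgers and Sarin showed that Cross' learning process converges, at each fixed time, to the replicator process as the step size $\theta$ tends to zero. We determine how far this approximation extends. In finite games with $N\ge2$ players and payoffs in $[0,1]$, the largest Euclidean distance between the two processes up to time $T$ has sub-Gaussian tails at the scale $(\theta e^{T\sqrt{N-1}})^{1/2}$. The constant does not depend on the number of strategies. For two players and times $t\ge1$ we find the exact order of the worst-case error. For each game with payoffs in $(0,1]$, convergence holds up to time $\lambda\log(1/\theta)$, uniformly in the initial state, if and only if $\lambda\gamma<1$. Here $\gamma$ is an expansion exponent of the replicator flow of that game.

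*Journal of Economic Literature* Classification Numbers: C72, C73, D83.

Keywords: Games, Reinforcement Learning, Replicator Dynamics, Deterministic Approximation.

## 1 Introduction

The replicator equation is widely used to describe players who learn by trial and error. The standard justification is a theorem of Börgers and Sarin ([4], Proposition 4). In the learning model of Cross [6], a player shifts probability towards the strategy which she has just used, in proportion to her payoff and to a step size $\theta$. Suppose that one round takes $\theta$ units of time. Then, as $\theta\to0$, the state of the learning process at any fixed time converges in probability to the solution of the replicator equation.

This theorem holds both the game and the date fixed, and Börgers and Sarin show that it does not extend to infinite time. Yet the replicator equation is mostly used for predictions about late dates, often in games with many strategies. One therefore wants to know for how long, and in how large a game, the approximation can be trusted. We answer these questions for approximations which are uniform in the initial state. Throughout, there are $N\ge2$ players and payoffs lie in $[0,1]$.

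Our first result is an error bound. The probability that the two processes are at Euclidean distance $\varepsilon$ or more at some time before $T$ is at most
$$2\exp\left(-\frac{\varepsilon^2}{C\theta e^{T\sqrt{N-1}}}\right),$$
where $C$ depends only on $N$. The number of strategies plays no role, and the initial probabilities may be arbitrarily small.

Our second result shows that for two players, the case studied in [4], the scale of this bound is exact. At times $t\ge1$ the worst-case expected error is of order $\min\{1,\sqrt{\theta e^t}\}$ in Euclidean distance. With $m$ strategies per player it is of order $\min\{1,\sqrt{m\theta e^t}\}$ in $\ell^1$ distance.

Our third result concerns an arbitrary single game with strictly positive payoffs. We attach to the game an exponent $\gamma$, defined by the replicator flow alone. Convergence holds up to time $\lambda\log(1/\theta)$, uniformly in the initial state, if and only if $\lambda\gamma<1$. In the Matching Pennies game which is Example 1 of [4], the condition is $\lambda<5/3$.

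All three results rest on measuring perturbations in the norm of Shahshahani [17], which is also the natural norm for the noise of the learning process. We prove that the replicator flow expands this norm by at most the factor $e^{t\sqrt{N-1}/2}$. The remaining difficulty is that one round of learning can multiply the probability of a rare strategy by an arbitrarily large factor. A direct Taylor expansion in this norm is therefore not available.

The earlier literature is of two kinds. The first provides general approximation theorems. The proof in [4] relies on Norman [14]. Related results on fixed time intervals are given by Sastry, Phansalkar and Thathachar [16] and by Izquierdo et al. [11]. The closest quantitative results known to us are the exponential bounds for Markov chains with small jumps due to Benaïm and Weibull [3] and Darling and Norris [7]. These use Gronwall's inequality, and they give errors at the scale $\sqrt{\theta T}e^{LT}$, where $L$ is a Lipschitz constant of the vector field. Their constants depend on the dimension. In the Matching Pennies example $L\ge0.6$ in every norm, because $0.6$ is an eigenvalue of the linearised equation at a corner. Such bounds thus reach at most half of the true horizon. Darling and Norris suggest differentiating the flow as a possible refinement, but do not pursue it.

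The second kind of work studies escape from a single unstable rest point, where logarithmic times are familiar. Examples are Kifer [12], for diffusions near a hyperbolic point, and Barbour et al. [2], for population processes near the boundary. Our characterisation is global and makes no assumption about rest points.

Several of our tools are borrowed. The square root change of variables appears in Akin [1]. Telescoping the error along the deterministic flow is a standard device; see Mischler, Mouhot and Wennberg [13] and Gast [9] for its use in mean-field limits. The times selected in Section 5 are of the kind introduced by Pliss [15]. The passage there from linear to nonlinear instability follows a familiar pattern, found for example in Guo and Strauss [10].

Section 2 proves the expansion inequality and applies it to the biological model of [4]. Section 3 proves the error bound for the learning model. Section 4 gives the matching lower bounds for two players. Section 5 determines the horizon of each game with positive payoffs, and Section 6 lists open questions.

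## 2 The Biological Model

Player $i\in\{1,\dots,N\}$ has a finite strategy set $A^i$ and a payoff function $u^i:A\to[0,1]$, where $A=\prod_iA^i$. Let $\beta\in(0,1]$ satisfy $\max u^i-\min u^i\le\beta$ for all $i$. One may always take $\beta=1$.

A *state* $s=(p^1,\dots,p^N)$ is a profile of mixed strategies. It is *interior* if all its coordinates $p^i_b$ are positive. For $h:A\to\mathbb R$ we write $h(s)$ for the expectation of $h$ when the players draw their strategies independently according to $s$. Let $\mathcal H$ be the set of all functions $A\to[0,1]$. The unit vector of strategy $b$ is $e_b$.

Put $u^i_b(a)=u^i(b,a^{-i})$ and $f^i_b=u^i_b-u^i$. The replicator equation is
$$\dot p^i_b=V^i_b(s)\equiv p^i_bf^i_b(s).$$
We denote its flow by $\varphi_t$, and write $s_t=\varphi_t(s)=(p^i(t))_i$.

A vector $v=(v^i_b)$ is *tangent* if $\sum_bv^i_b=0$ for each $i$. Besides the norms $|v|_1$ and $|v|_2$ we use, at interior states,
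$$\|v\|_s=\max_i\Big(\sum_b\frac{(v^i_b)^2}{p^i_b}\Big)^{1/2},\qquad \|g\|^*_s=\sum_i\Big(\sum_bp^i_b(g^i_b)^2\Big)^{1/2}.$$
By the Cauchy–Schwarz inequality, $|v|_1\le N\|v\|_s$. For $h\in\mathcal H$, states $s,s'$ and $d=s'-s$, multilinearity gives
$$|Dh(s)v|\le|v|_1,\qquad |h(s')-h(s)|\le|d|_1,\qquad |h(s')-h(s)-Dh(s)d|\le|d|_1^2.\tag{1}$$
We have $|\dot s_t|_1\le N$ and $|\ddot s_t|_1\le N+2N^2$. Hence the first two time derivatives of $h(s_t)$ are bounded in terms of $N$ alone.

For $K\ge1$ and $\kappa>0$, we say that the game has the *expansion bound* $(K,\kappa)$ if
$$\|D\varphi_t(s)v\|_{s_t}\le Ke^{\kappa t/2}\|v\|_s\tag{2}$$
for all interior $s$, all tangent $v$ and all $t\ge0$. The *expansion exponent* $\gamma$ of the game is the infimum of those $\kappa$ for which some such $K$ exists.

**Proposition 1** *Every game has the expansion bound $(1,\beta\sqrt{N-1})$.*

**Proof:** Let $v(t)=D\varphi_t(s)v$ and $x^i_b=v^i_b(t)/p^i_b(t)$. Thus $x^i_b$ is the derivative of $\log p^i_b(t)$ in the direction $v$. Draw a profile $a$ from $s_t$, and put $X_i=x^i_{a^i}$ and $Y_i=\sum_{j\ne i}X_j$. The $X_i$ are independent and have mean zero. Let $H_i=EX_i^2$ and $H=\max_iH_i=\|v(t)\|_{s_t}^2$.

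For any $h$ we have $Dh(s_t)v(t)=E[h(a)\sum_jX_j]$. Therefore
$$\dot x^i_b=Df^i_b(s_t)v(t)=E[u^i_b(a)Y_i]-c_i,$$
where $c_i$ does not depend on $b$. Differentiating $H_i=\sum_bp^i_b(x^i_b)^2$ gives
$$\dot H_i=E[u^i(a)\,\Xi_i],\qquad \Xi_i=X_i^2-H_i+2X_iY_i.$$
Since $E\Xi_i=0$, we may subtract from $u^i$ the midpoint of its range. This yields $\dot H_i\le\frac\beta2E|\Xi_i|$.

Now suppose that $H_i=H$. Then $EY_i^2\le(N-1)H$, and so
$$E[\Xi_i^2\mid a^i]\le(X_i^2-H)^2+4(N-1)X_i^2H\le(N-1)(X_i^2+H)^2.$$
Taking square roots and then expectations, we get $E|\Xi_i|\le2\sqrt{N-1}\,H$. The right derivative of $H$ is the largest $\dot H_i$ among the maximising indices. It is therefore at most $\beta\sqrt{N-1}\,H$, and (2) follows.

Q.E.D.

For the rest of this section and in the next, we fix an expansion bound $(K,\kappa)$. The letter $C$ denotes constants which depend only on $N$, $K$ and $\kappa$, and which may change from line to line. We shall use the variation of constants formula: every continuously differentiable curve $\alpha(t)$ of tangent vectors satisfies
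$$\alpha(t)=D\varphi_t(s)\alpha(0)+\int_0^tD\varphi_{t-\sigma}(s_\sigma)\big[\dot\alpha(\sigma)-DV(s_\sigma)\alpha(\sigma)\big]\,d\sigma.\tag{3}$$

**Lemma 1** *Let $s,s'$ be interior states and let $t\ge0$.*

*(a) The ratio $w^i_b(t)=p^i_b(t)/p^i_b(0)$ is at most $Ce^{\kappa t}$.*

*(b) $|\varphi_t(s')-\varphi_t(s)|_1\le Ce^{\kappa t}|s'-s|_1$.*

*(c) Let $h\in\mathcal H$. Define the centred gradient $g$ of $h\circ\varphi_t$ at $s$ by requiring that $D(h\circ\varphi_t)(s)v=\sum_{i,b}g^i_bv^i_b$ for tangent $v$, and that $\sum_bp^i_bg^i_b=0$ for each $i$. Then $\|g\|_s^*\le Ce^{\kappa t/2}$.*

**Proof:** (a) We may assume that $i$ has at least two strategies. Replace the initial probability of $b$ by $z\in(0,p^i_b]$, and rescale the other probabilities of player $i$ proportionally. This curve of interior states has speed $(z(1-z))^{-1/2}$ in the norm of (2). Let $q(z)$ be the resulting probability of $b$ at time $t$. Then $q(0+)=0$, and (2) gives
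$$|q'(z)|/\sqrt{q(z)}\le Ke^{\kappa t/2}(z(1-z))^{-1/2}.$$
Integration yields $\sqrt{p^i_b(t)}\le Ke^{\kappa t/2}\arcsin\sqrt{p^i_b}\le\frac\pi2Ke^{\kappa t/2}\sqrt{p^i_b}$.

(b) Fix $i$ and $b$. Let $\alpha(t)$ have $i$-th component $w^i_b(t)(e_b-p^i(t))$, and let its other components be zero. Direct differentiation shows that the $(j,b')$ coordinate of $\dot\alpha-DV\alpha$ is
$$-p^j_{b'}\big(\mathbf 1_{\{j=i\}}w^i_bf^i_b+Df^j_{b'}\,\alpha\big).$$
Since $|\alpha|_1\le2w^i_b$, we obtain $\|\dot\alpha-DV\alpha\|_{s_t}\le5w^i_b(t)$. By (2), (3) and part (a),
$$|D\varphi_t(s)\alpha(0)|_1\le Ce^{\kappa t}+C\int_0^te^{\kappa(t-\sigma)/2}e^{\kappa\sigma}d\sigma\le Ce^{\kappa t}.$$
Every tangent $v$ is the combination of these vectors $\alpha(0)$ with coefficients $v^i_b$. Hence $|D\varphi_t(s)v|_1\le Ce^{\kappa t}|v|_1$. Now integrate along the segment from $s$ to $s'$.

(c) Put $v^i_b=p^i_bg^i_b/(\sum_{b'}p^i_{b'}(g^i_{b'})^2)^{1/2}$, with $v^i=0$ if $g^i=0$. Then $v$ is tangent, $\|v\|_s\le1$, and
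$$\|g\|_s^*=Dh(s_t)D\varphi_t(s)v\le NKe^{\kappa t/2}.$$

Q.E.D.

With payoffs normalised as in [4], the biological model is the recursion $b_{n+1}=b_n+\theta V(b_n)$, $b_0=s$, where $0<\theta\le1$. The expansion bound gives a quantitative form of its continuous time limit.

**Proposition 2** *For all $s$, $\theta$ and $n$ we have $|b_n-\varphi_{n\theta}(s)|_1\le C\theta e^{\kappa n\theta/2}$.*

**Proof:** The claim is trivial for $\theta>1/2$. Let $\theta\le1/2$. By continuity we may take $s$ interior. If $p$ is a coordinate of $b_k$, then the corresponding coordinates of $b_{k+1}$ and $\varphi_\theta(b_k)$ are
$$p\,(1+\theta f(b_k))\quad\text{and}\quad p\exp\int_0^\theta f(\varphi_\sigma(b_k))\,d\sigma.$$
Both are at least $p/2$, and they differ by at most $C\theta^2p$. So the segment between these two states has length at most $C\theta^2$ in the norm of (2). Consequently
$$|\varphi_{(n-k-1)\theta}(b_{k+1})-\varphi_{(n-k)\theta}(b_k)|_1\le C\theta^2e^{\kappa(n-k-1)\theta/2}.$$
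Summing over $k<n$ proves the claim.

Q.E.D.

## 3 Cross' Learning Model

The learning process $S_n=(P^1_n,\dots,P^N_n)$ starts at $S_0=s$. In round $n$ a profile $a_n$ is drawn from $S_n$, and each player updates by the rule
$$P^i_{n+1}=P^i_n+\theta u^i(a_n)\big(e_{a^i_n}-P^i_n\big).$$
As observed in [4], $E[S_{n+1}-S_n\mid S_n]=\theta V(S_n)$.

The main step is to control the effect which a single round has on the replicator prediction for a much later date.

**Lemma 2** *There is $\rho_*\in(0,1)$, depending only on $N,K,\kappa$, with the following property. Let $s$ be interior, let $\theta e^{\kappa t}\le\rho_*$, and let $F=h\circ\varphi_t$ with $h\in\mathcal H$. Then*

*(a) $|F(S_1)-F(s)|\le C\theta e^{\kappa t}$;*

*(b) $E(F(S_1)-F(s))^2\le C\theta^2e^{\kappa t}$;*

*(c) $|EF(S_1)-F(\varphi_\theta(s))|\le C\theta^2e^{\kappa t}$.*

**Proof:** Since $\theta<1$, the state $S_1$ is interior. Write $a=a_0$. For $\tau\le t$ put $\tilde s_\tau=\varphi_\tau(S_1)$ and $d(\tau)=\tilde s_\tau-s_\tau$. As $|d(0)|_1\le2N\theta$, Lemma 1(b) gives
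$$|d(\tau)|_1\le C\theta e^{\kappa\tau}.\tag{4}$$
This proves (a). For (b) it suffices to show that the finite number
$$M=\sup_{h\in\mathcal H,\ \tau\le t}\frac{\|h(\tilde s_\tau)-h(s_\tau)\|_{L^2}}{\theta e^{\kappa\tau/2}}$$
is at most $C$.

*Step 1: a bound on $d$ in terms of $M$.* Let
$$y^i_b(\tau)=\int_0^\tau\big(f^i_b(\tilde s_\sigma)-f^i_b(s_\sigma)\big)\,d\sigma.$$
The function $f^i_b$ is a difference of two elements of $\mathcal H$. Hence $\|y^i_b(\tau)\|_{L^2}\le CM\theta e^{\kappa\tau/2}$. By (4), also $|y^i_b(\tau)|\le1$ if $\rho_*$ is small. Integrating the replicator equation, we find
$$\tilde p^i_b(\tau)=e^{y^i_b(\tau)}\Big[(1-\theta u^i(a))\,p^i_b(\tau)+\theta u^i(a)\,w^i_b(\tau)\mathbf 1_{\{a^i=b\}}\Big].$$
Therefore
$$|d^i_b(\tau)|\le3p^i_b(\tau)\big(|y^i_b(\tau)|+\theta\big)+3\theta w^i_b(\tau)\mathbf 1_{\{a^i=b\}}.$$
For any nonrandom vector $g$, Lemma 1(a) gives
$$E\big(w^i_{a^i}(\tau)g^i_{a^i}\big)^2=\sum_bp^i_b(\tau)w^i_b(\tau)(g^i_b)^2\le Ce^{\kappa\tau}\sum_bp^i_b(\tau)(g^i_b)^2.$$
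Moreover $\sum_{i,b}p^i_b(\tau)|g^i_b|\le\|g\|^*_{s_\tau}$. Minkowski's inequality now yields
$$\Big\|\sum_{i,b}|g^i_b|\,|d^i_b(\tau)|\Big\|_{L^2}\le C(1+M)\theta e^{\kappa\tau/2}\|g\|^*_{s_\tau}.\tag{5}$$
In particular, taking all $g^i_b=1$,
$$\big\||d(\tau)|_1\big\|_{L^2}\le C(1+M)\theta e^{\kappa\tau/2}.\tag{6}$$

*Step 2: linearisation.* The vector $R=\dot d-DV(s_\sigma)d$ has coordinates
$$R^i_b=d^i_b\big(f^i_b(\tilde s_\sigma)-f^i_b(s_\sigma)\big)+p^i_b\big(f^i_b(\tilde s_\sigma)-f^i_b(s_\sigma)-Df^i_b(s_\sigma)d\big).$$
By (1), $|R^i_b|\le2|d|_1(|d^i_b|+p^i_b|d|_1)$.

Fix $h\in\mathcal H$ and $\tau\le t$. Let $g(\sigma)$ be the centred gradient of $h\circ\varphi_{\tau-\sigma}$ at $s_\sigma$. This vector is not random. Applying (3) to $d$, and using (1), we get $h(\tilde s_\tau)-h(s_\tau)=L+Q$, where
$$L=D(h\circ\varphi_\tau)(s)\,d(0)=\theta\sum_iu^i(a)\,g^i_{a^i}(0),$$
$$|Q|\le|d(\tau)|_1^2+2\int_0^\tau|d(\sigma)|_1\Gamma_\sigma\,d\sigma,\qquad \Gamma_\sigma=\sum_{i,b}|g^i_b(\sigma)|\big(|d^i_b(\sigma)|+p^i_b(\sigma)|d(\sigma)|_1\big).$$
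Lemma 1(c) gives $\|g(\sigma)\|^*_{s_\sigma}\le Ce^{\kappa(\tau-\sigma)/2}$. Together with (5) and (6), this shows that
$$\|L\|_{L^2}\le C\theta e^{\kappa\tau/2},\qquad\|\Gamma_\sigma\|_{L^2}\le C(1+M)\theta e^{\kappa\tau/2}.$$

We estimate $Q$ in two ways. Bounding one factor $|d|_1$ in each term by (4), we obtain
$$\|Q\|_{L^2}\le C\rho_*(1+M)\theta e^{\kappa\tau/2}.\tag{7}$$
Using instead the Cauchy–Schwarz inequality and (6), we obtain
$$E|Q|\le C(1+M)^2\theta^2e^{\kappa\tau}.\tag{8}$$

*Step 3: conclusion.* From (7) and the bound on $L$ we get $M\le C+C\rho_*(1+M)$. For small $\rho_*$ this implies $M\le C$, which proves (b).

Now take $\tau=t$. Since $D\varphi_t(s)V(s)=V(s_t)$, we have $EL=\theta\frac{d}{dt}h(s_t)$. This differs by at most $C\theta^2$ from $h(s_{t+\theta})-h(s_t)=F(\varphi_\theta(s))-F(s)$. So (8) proves (c).

Q.E.D.

We shall use Freedman's inequality [8]. Suppose that a martingale starts at zero, that its increments are bounded in absolute value by $r$, and that its conditional variances sum to at most $v$. Then its absolute value reaches $x>0$ with probability at most $2\exp(-x^2/(2v+2rx))$.

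We shall also use the norm $\|X\|_\psi=\inf\{c>0:Ee^{X^2/c^2}\le2\}$. If $\Pr(|X|\ge\varepsilon)\le2e^{-\varepsilon^2/c^2}$ for all $\varepsilon>0$, then $\|X\|_\psi\le2c$. Conversely, $\|X\|_\psi\le c$ implies this tail bound.

**Proposition 3** *Suppose that the game has the expansion bound $(K,\kappa)$. There is a constant $C$, depending only on $N,K,\kappa$, such that the following holds for every initial state $s$ and every $\theta\in(0,1]$.*

*(a) For all $T\ge0$ and $\varepsilon>0$,*
$$\Pr\Big(\max_{n\theta\le T}|S_n-\varphi_{n\theta}(s)|_2\ge\varepsilon\Big)\le2\exp\Big(-\frac{\varepsilon^2}{C\theta e^{\kappa T}}\Big).$$
*The same bound holds if the Euclidean distance is replaced by the absolute error in the probability of any given set $B\subseteq A^i$.*

*(b) For every $n$, the distribution of $a_n$ is within total variation distance $C\theta e^{\kappa n\theta}$ of the product distribution given by $\varphi_{n\theta}(s)$.*

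*In particular, (a) and (b) hold in every game with $\kappa=\sqrt{N-1}$ and with $C$ depending only on $N$.*

**Proof:** For fixed $\theta$ and $T$ the expectations which we shall bound are continuous in $s$. We may thus assume that $s$ is interior.

Fix $h\in\mathcal H$ and $n$, and put $\rho=\theta e^{\kappa n\theta}$. We first show that
$$|Eh(S_n)-h(s_{n\theta})|\le C\rho,\qquad\|h(S_n)-h(s_{n\theta})\|_\psi\le C\sqrt\rho.\tag{9}$$
Both claims are trivial if $\rho>\rho_*$. Otherwise let $F_k=h\circ\varphi_{(n-k-1)\theta}$ and write
$$h(S_n)-h(s_{n\theta})=\sum_{k<n}\big(F_k(S_{k+1})-F_k(\varphi_\theta(S_k))\big).$$
Apply Lemma 2 to each term, conditionally on the past. We have $\sum_{k<n}\theta^2e^{\kappa k\theta}\le\rho/\kappa$. So the conditional means sum to at most $C\rho$ in absolute value, which is the first claim.

The centred terms form a martingale. Its increments are at most $C\rho$ in absolute value, and its conditional variances sum to at most $C\rho$. For $2C\rho\le\varepsilon\le1$, Freedman's inequality gives
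$$\Pr(|h(S_n)-h(s_{n\theta})|\ge\varepsilon)\le2e^{-\varepsilon^2/(C'\rho)}.$$
For $\varepsilon>1$ the probability is zero. For $\varepsilon\le\min\{1,2C\rho\}$ the right side is at least one if $C'$ is large. This proves (9). Part (b) follows because $Eh(S_n)=Eh(a_n)$.

Next, let $\chi\in\mathcal H$ be the indicator of $a^i\in B$, and put
$$G(s)=\sum_{b\in B}V^i_b(s)=(\chi u^i)(s)-\chi(s)u^i(s).$$
Applying (9) to $\chi u^i$, $\chi$ and $u^i$ gives $\|G(S_k)-G(s_{k\theta})\|_\psi\le C\sqrt\theta e^{\kappa k\theta/2}$. We can write
$$\chi(S_n)-\chi(s_{n\theta})=M_n+\theta\sum_{k<n}\big(G(S_k)-G(s_{k\theta})\big)+r_n,$$
where $M_n$ is a martingale with increments bounded by $2\theta$, and $|r_n|\le Cn\theta^2$. The maximal Azuma–Hoeffding inequality and the triangle inequality give
$$\Big\|\max_{n\theta\le T}|\chi(S_n)-\chi(s_{n\theta})|\Big\|_\psi\le C\sqrt{\theta T}+C\sqrt\theta e^{\kappa T/2}+C\theta T\le C\sqrt\theta e^{\kappa T/2}.$$
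This is the assertion about $B$.

Finally, if $\sum_bd_b=0$, then $|d|_2^2$ is four times the average of $(\sum_{b\in B}d_b)^2$ over all subsets $B$. A maximum of averages is at most the average of the maxima. Jensen's inequality therefore transfers the last bound, with a factor $2$, to $\max_{n\theta\le T}|P^i_n-p^i(n\theta)|_2$. Summing over players proves (a). The last sentence of the proposition follows from Proposition 1.

Q.E.D.

Thus, with two players, the learning process converges to the replicator process whenever $\theta e^T\to0$. The game, the number of strategies and the initial state may all vary with $\theta$.

## 4 Two-Player Games

We now show that the two-player bounds have the correct order. In this section $c$ and $C$ denote positive absolute constants, and $\asymp$ means equality up to such constants.

We need two moment inequalities. Hölder's inequality gives
$$E|X|\ge(EX^2)^{3/2}/(EX^4)^{1/2}.\tag{10}$$
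For a martingale with $M_0=0$ and increments $\Delta_j$, Burkholder [5] gives
$$EM_k^4\le C\,E\Big(\sum_{j\le k}E[\Delta_j^2\mid\text{past}]\Big)^2+C\sum_{j\le k}E\Delta_j^4.\tag{11}$$

**Proposition 4** *Let $m\ge2$, $\theta\in(0,1]$ and $t=n\theta\ge1$. Take suprema over all two-player games with payoffs in $[0,1]$ and at most $m$ strategies per player, and over all initial states. Then*
$$\sup E|S_n-\varphi_t(s)|_2\asymp\min\{1,\sqrt{\theta e^t}\},$$
$$\sup E|S_n-\varphi_t(s)|_1\asymp\min\{1,\sqrt{m\theta e^t}\},$$
$$\sup d_{TV}\big(\text{law of }a_n,\ \varphi_t(s)\big)\asymp\min\{1,\theta e^t\}.$$

**Proof:** The upper bounds follow from Proposition 3 and $|v|_1\le\sqrt{2m}\,|v|_2$. Put $\rho=\theta e^t$. For the first and third lower bounds we use the following game.

| | $+$ | $-$ |
|---|---|---|
| $+$ | 1,1 | 0,0 |
| $-$ | 0,0 | 1,1 |

*Example 1*

Let both players start at $(1/2,1/2)$, which is a rest point. Their states then agree in every round. Write $(1+Z_n)/2$ for the probability of $+$, so that $|S_n-\varphi_t(s)|_2=|Z_n|$. The variable $Z$ moves by $\theta(1-Z)$ with probability $(1+Z)^2/4$, moves by $-\theta(1+Z)$ with probability $(1-Z)^2/4$, and is otherwise unchanged. Hence $v_k=EZ_k^2$ satisfies
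$$v_{k+1}=v_k+\theta E[Z_k^2(1-Z_k^2)]+\tfrac12\theta^2E(1-Z_k^2)^2.$$
In particular $v_k$ is nondecreasing, and
$$v_{k+1}\ge(1+\theta)v_k+\theta^2/4-2\theta EZ_k^4.$$
Proposition 3 gives $EZ_k^4\le C\theta^2e^{2k\theta}$. Iterating, we get
$$v_n\ge\tfrac\theta4\big((1+\theta)^n-1\big)-C\rho^2.$$
If $\rho\le1$, then $(1+\theta)^n\ge\max\{2,e^{t-\theta t/2}\}\ge\max\{2,e^t/2\}$. So there is an absolute constant $\rho_0\in(0,1)$ such that $v_n\ge\rho/32$ whenever $t\ge1$ and $\rho\le\rho_0$.

Suppose instead that $\rho>\rho_0$. If $\theta>\rho_0e^{-2}$, then $v_n\ge v_1=\theta^2/2\ge c$. Otherwise let $n'$ be the largest integer with $\theta e^{n'\theta}\le\rho_0$. Then $n'\theta\ge1$ and $v_n\ge v_{n'}\ge\rho_0/(32e)$.

In all cases, therefore, $v_n\ge c\min\{1,\rho\}$. Since $EZ_n^4\le C\min\{1,\rho^2\}$, inequality (10) proves the first lower bound. In round $n$ the players choose the same strategy with probability $(1+v_n)/2$, whereas the replicator prediction is $1/2$. This proves the third.

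The second lower bound follows from the first if $m=2$, or if $\rho$ exceeds a small absolute constant $\rho_1\le1/10$. So let $m\ge3$ and $\rho\le\rho_1$. Put $l=\min\{m-1,\lfloor1/\rho\rfloor\}\ge2$ and $x=e^{-t}$.

Give player 2 a single strategy. Give player 1 one strategy which pays 0, and $l$ "good" strategies which pay 1. Each good strategy has initial probability $x/l$. Under the replicator equation the good strategies keep equal probabilities, and their total at time $t$ is $1/(2-x)\ge1/2$.

After $j$ good choices, the learning process gives the good strategies total probability $x_j=1-(1-x)(1-\theta)^j$. Their relative shares $R_j$ satisfy
$$R_j=R_{j-1}+\eta_j(e_b-R_{j-1}),\qquad\eta_j=\theta/x_j,$$
where $b$ is drawn from $R_{j-1}$. This martingale is independent of the number $J$ of good choices in the first $n$ rounds.

Let $k=\lfloor1/(5\rho)\rfloor$. For $1\le j\le k$ we have $x\le x_j\le1.2x<0.45$, and so $\rho/1.2\le\eta_j\le\rho$. Thus $c\rho\le\sum_{j\le k}\eta_j^2\le\rho$. The martingale $D_j=R_j(1)-R_j(2)$ has increments bounded by $2\eta_j$, with conditional variance $\eta_j^2(R_{j-1}(1)+R_{j-1}(2)-D_{j-1}^2)$. Consequently
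$$ED_k^2=\frac2l\Big(1-\prod_{j\le k}(1-\eta_j^2)\Big)\asymp\frac\rho l.$$
For $j\le k$ we also have $ER_j(1)^2\le1/l^2+\rho/l\le2/l^2$, and likewise for $R_j(2)$. So (11) gives $ED_k^4\le C(\rho^2/l^2+\rho^3/l)\le C\rho^2/l^2$. By (10), $E|D_k|\ge c\sqrt{\rho/l}$.

If $\rho_1$ is small, Proposition 3(a), applied to the set of good strategies, gives $\Pr(x_J\ge0.45)\ge1/2$. On this event $J\ge k$. Since $E|D_j|$ is nondecreasing in $j$, it follows that $E|x_JD_J|\ge c\sqrt{\rho/l}$. By symmetry among the good strategies,
$$E|S_n-\varphi_t(s)|_1\ge\tfrac l2E|x_JD_J|\ge c\sqrt{l\rho}\ge c\min\{1,\sqrt{m\rho}\}.$$

Q.E.D.

For fixed $\theta$ and $n$, the three errors are continuous in the payoffs. The suprema are therefore the same if payoffs are restricted to $(0,1)$, as they are in [4].

## 5 Asymptotic Analysis

We now fix one game, and assume that all its payoffs are at least $u_0>0$. Constants in this section may depend on the game. We shall show that its expansion exponent determines exactly when the approximation breaks down. The first step is to check that the noise is not degenerate in any direction.

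**Lemma 3** *Let $Y_1,\dots,Y_N$ be independent, with mean zero and variance at most one, and let $EY_1^2=1$. Let $U_1,\dots,U_N$ be arbitrary random variables with values in $[u_0,1]$. Then the variance of $\Xi=\sum_iU_iY_i$ is at least a positive constant which depends only on $N$ and $u_0$.*

**Proof:** We have $|E\Xi|\le N$. After changing the signs of all the $Y_i$ if necessary, we may assume $E\Xi\le0$. Put $R=6N/u_0$.

Suppose first that $E[Y_1^2;|Y_1|>R]\ge1/2$. The event that $|Y_j|\le2$ for all $j\ne1$ is independent of $Y_1$ and has probability at least $(3/4)^{N-1}$. If it occurs and $|Y_1|>R$, then $|\Xi-E\Xi|\ge u_0|Y_1|-3N\ge u_0|Y_1|/2$. So the variance is at least $(3/4)^{N-1}u_0^2/8$.

Otherwise $E|Y_1|\ge1/(2R)$, and hence $EY_1^+\ge1/(4R)$. The Cauchy–Schwarz inequality gives $\Pr(Y_1\ge1/(8R))\ge(8R)^{-2}$. Put $\delta=u_0/(16RN)$. The one-sided Chebyshev inequality gives $\Pr(Y_j>-\delta)\ge\delta^2/(1+\delta^2)$ for $j\ne1$. These $N$ events are independent, and on their intersection $\Xi-E\Xi\ge u_0/(16R)$.

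Q.E.D.

We pass to the coordinates $x^i_b=\sqrt{p^i_b}$, and write $|\cdot|$ for the Euclidean norm. Let $\mathbb M$ be the product of the unit spheres in the spaces $\mathbb R^{A^i}$. For $x\in\mathbb M$, let $x^2$ be the state obtained by squaring each coordinate. The smooth vector field
$$W^i_b(x)=\tfrac12x^i_bf^i_b(x^2)$$
generates a flow $\Phi_t$ on $\mathbb M$. This flow commutes with changes of sign of the coordinates, and $\Phi_t(\sqrt s)=\sqrt{\varphi_t(s)}$. We write $X_n=\sqrt{S_n}$.

**Lemma 4** *There are positive constants $\alpha\le1$, $r$, $c_0$ and $C_0$ such that the following holds for all small $\theta$, with $k=\lfloor\alpha/\theta\rfloor$. Let $y\in\mathbb M$ have all coordinates at least $r\sqrt\theta$, and let $\ell$ be a unit tangent vector to $\mathbb M$ at $y$. If $X_0=\Phi_{-k\theta}(y)$, then*
$$\Pr\big(|\langle\ell,X_k-y\rangle|\ge c_0\sqrt\theta\ \text{ and }\ |X_k-y|\le C_0\sqrt\theta\big)\ge c_0.$$

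**Proof:** Consider one round which starts from an interior state $x^2$, where $x$ has positive coordinates. Let $\xi$ be the increment of $X$, and define its linearisation $\zeta$ by
$$\zeta^i_b=\theta u^i(a)\big(\mathbf 1_{\{a^i=b\}}-p^i_b\big)/(2x^i_b).$$
Then $E\zeta=\theta W(x)$, $E|\zeta|^2\le C\theta^2$ and $E|\zeta^i_b|\le\theta x^i_b$. Elementary properties of the square root give $|\xi^i_b|\le\min\{\sqrt\theta,2|\zeta^i_b|\}$ and
$$0\le\zeta^i_b-\xi^i_b=\frac{(\xi^i_b)^2}{2x^i_b}\le\frac{\sqrt\theta}{x^i_b}|\zeta^i_b|.\tag{12}$$
Hence, uniformly in $x$,
$$|\xi|\le C\sqrt\theta,\qquad E|\xi|^2\le C\theta^2,\qquad|E\xi-\theta W(x)|\le C\theta^{3/2}.\tag{13}$$

For $j\le k$ put $y_j=\Phi_{(j-k)\theta}(y)$ and $d_j=X_j-y_j$. Write $d_j=M_j+R_j$, where $M_j$ is the sum of the conditionally centred increments of $X$. By (11) and (13),
$$\|M_j\|_{L^4}\le C\sqrt\theta,\qquad|R_{j+1}-R_j|\le C\theta|d_j|+C\theta^{3/2}.$$
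Since $k\theta\le\alpha\le1$, Gronwall's inequality gives
$$\|d_j\|_{L^4}\le C\sqrt\theta,\qquad\|R_k\|_{L^2}\le C\alpha\sqrt\theta.\tag{14}$$
These constants do not depend on $\alpha$ or $r$.

By (14) there is $C_1$ such that, for each $j<k$, the event $|d_j|\le C_1\sqrt\theta$ has probability at least $1/2$. Condition on a history in this event, and put $x=X_j$. Since $|f^i_b|\le1$, all coordinates of $y_j$ are at least $r\sqrt\theta/2$. If $r\ge4C_1$, all coordinates of $x$ are therefore at least $r\sqrt\theta/4$.

For small $\alpha$ and $\theta$ we also have $|x-y|\le1/2$. The projection $\ell'$ of $\ell$ on the tangent space at $x$ then has length at least $1/2$. As $\zeta$ is tangent at $x$,
$$\langle\ell,\zeta\rangle=\langle\ell',\zeta\rangle=\frac\theta2\sum_iu^i(a)\,\frac{\ell'^{\,i}_{a^i}}{x^i_{a^i}}.$$
The ratios in this sum are independent, with mean zero and variances $|\ell'^{\,i}|^2$. The largest of these variances is at least $1/(4N)$. After rescaling, Lemma 3 shows that the conditional standard deviation of $\langle\ell,\zeta\rangle$ is at least $c_1\theta$, where $c_1>0$ depends only on $N$ and $u_0$. By (12), that of $\langle\ell,\xi\rangle$ is at least $c_1\theta-C\theta/r$. Fix $r$ so large that this is at least $c_1\theta/2$.

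It follows that $E\langle\ell,M_k\rangle^2\ge kc_1^2\theta^2/8$. For small $\theta$, (14) then gives
$$\|\langle\ell,d_k\rangle\|_{L^2}\ge\big(c_1\sqrt\alpha/4-C\alpha\big)\sqrt\theta.$$
Fix $\alpha$ so small that the bracket is positive. By the fourth moment bound in (14) and the Paley–Zygmund inequality, there is $c_0>0$ with $\Pr(|\langle\ell,d_k\rangle|\ge c_0\sqrt\theta)\ge2c_0$. By Markov's inequality, $\Pr(|d_k|>C_0\sqrt\theta)\le c_0$ for large $C_0$.

Q.E.D.

**Proposition 5** *Consider a game with payoffs in $(0,1]$ and expansion exponent $\gamma$. Let $\lambda>0$. Then*
$$\lim_{\theta\to0}\ \sup_s\ \Pr\Big(\max_{n\theta\le\lambda\log(1/\theta)}|S_n-\varphi_{n\theta}(s)|\ge\varepsilon\Big)=0\quad\text{for every }\varepsilon>0\tag{15}$$
*if and only if $\lambda\gamma<1$.*

**Proof:** If $\lambda\gamma<1$, choose $\kappa>\gamma$ with $\lambda\kappa<1$. Proposition 3 applies with $\theta e^{\kappa T}=\theta^{1-\lambda\kappa}\to0$, and (15) follows. Now suppose that $\lambda\gamma\ge1$, so that $\gamma>0$.

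*Step 1: choice of a time.* Let $\Lambda(t)$ be the largest operator norm of $D\Phi_t$ on the tangent spaces of $\mathbb M$. The derivative of $s\mapsto\sqrt s$ takes a tangent vector $v$ to a vector whose length lies between $\|v\|_s/2$ and $\sqrt N\|v\|_s/2$. By continuity and symmetry, $\Lambda(t)$ is therefore within a factor $\sqrt N$ of the best possible factor in (2) at time $t$.

The function $\Lambda$ is continuous and submultiplicative. Fekete's lemma thus gives $\gamma=\inf_{t>0}(2/t)\log\Lambda(t)$. Together with the definition of $\gamma$, this yields
$$e^{\gamma t/2}\le\Lambda(t)\le Ce^{3\gamma t/5}.\tag{16}$$
In particular $\Lambda(t)e^{-2\gamma t/5}\to\infty$, so this function attains its running maximum at arbitrarily large times $\tau$. At such a time,
$$\Lambda(\sigma)\le\Lambda(\tau)e^{-2\gamma(\tau-\sigma)/5}\qquad(0\le\sigma\le\tau).\tag{17}$$

*Step 2: a second derivative bound.* On the shell $\{x:1/2\le|x^i|\le2\text{ for all }i\}$ put $\hat x^i=x^i/|x^i|$. Extend the flow by $\Phi^i_t(x)=|x^i|\Phi^i_t(\hat x)$. The extension is generated by a smooth vector field, preserves the shell, and has Jacobian of norm at most $C\Lambda(t)$. Differentiate its differential equation twice with respect to $x$ and use variation of constants. By (16) and (17),
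$$\|D^2\Phi_\tau\|\le C\int_0^\tau\Lambda(\tau-\sigma)\Lambda(\sigma)^2\,d\sigma\le C\Lambda(\tau)^2.$$

Write $\Lambda=\Lambda(\tau)$. By symmetry, this maximum is attained at a point $x_*\in\mathbb M$ with nonnegative coordinates. Choose a unit vector $\omega$ such that the function $G(x)=\langle\omega,\Phi_\tau(\hat x)\rangle$ satisfies $|\nabla G(x_*)|=\Lambda$. At points of $\mathbb M$ the gradient of $G$ is tangent to $\mathbb M$. On the shell, $\|D^2G\|\le C\Lambda^2$.

*Step 3: amplification of the noise.* Put $\theta=\eta^2/\Lambda^2$, where $\eta>0$ is a small constant which does not depend on $\tau$. Then $\theta\to0$ as $\tau\to\infty$. Add $2r\sqrt\theta$ to every coordinate of $x_*$ and normalise. For small $\theta$, the resulting point $y\in\mathbb M$ has all coordinates at least $r\sqrt\theta$, and $|y-x_*|\le C\sqrt\theta$. Hence
$$|\nabla G(y)|\ge\Lambda(1-C\eta)\ge\Lambda/2.$$

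Apply Lemma 4 with $\ell=\nabla G(y)/|\nabla G(y)|$. By Taylor's formula, with probability at least $c_0$,
$$|G(X_k)-G(y)|\ge\tfrac12c_0\Lambda\sqrt\theta-CC_0^2\Lambda^2\theta=\tfrac12c_0\eta-CC_0^2\eta^2\ge\tfrac14c_0\eta,$$
provided that $\eta$ is small. Let $n=\lfloor\tau/\theta\rfloor$. Recall that $W$ is bounded and that $y=\Phi_{k\theta}(X_0)$. For large $\tau$ we conclude that
$$\Pr\big(|\Phi_{n\theta}(X_k)-\Phi_{(n+k)\theta}(X_0)|\ge c_0\eta/8\big)\ge c_0.\tag{18}$$

We may assume $\eta^2\le e^{-\gamma}$. Then (16) gives
$$(n+k)\theta\le\tau+1\le\gamma^{-1}\log(\eta^2/\theta)+1\le\lambda\log(1/\theta).$$
Suppose that (15) holds. The square root is uniformly continuous, so $X_{n+k}-\Phi_{(n+k)\theta}(X_0)$ tends to zero in probability. By the Markov property at round $k$ and the uniformity in (15), so does $X_{n+k}-\Phi_{n\theta}(X_k)$. This contradicts (18).

Q.E.D.

The exponent can often be read off from the payoffs. Let $s$ tend to a pure profile $a$ in Lemma 1(a). Then $w^i_b(t)=\exp\int_0^tf^i_b(s_\sigma)d\sigma$ tends to $e^{tf^i_b(a)}$. Combining this with Proposition 1, we obtain
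$$\max_{i,b,a}\big(u^i(b,a^{-i})-u^i(a)\big)\le\gamma\le\beta\sqrt{N-1}.$$
In particular, $\gamma=0$ only if no player can affect her own payoff. With two players, $\gamma=\beta$ whenever some unilateral deviation gains $\beta$. This applies to the Matching Pennies game of [4].

| | L | R |
|---|---|---|
| T | 0.2,0.8 | 0.8,0.2 |
| B | 0.8,0.2 | 0.2,0.8 |

*Example 2*

Here $\gamma=0.6$, so (15) holds exactly when $\lambda<5/3$.

The factor $\sqrt{N-1}$ also has the correct order. Give each player the strategies $\pm1$ and the payoff
$$u^i(a)=\tfrac12\Big(1+\beta a^i\,\mathrm{sgn}\sum_{j\ne i}a^j\Big).$$
The uniform state is a rest point. If every player's mixed strategy has mean $z$, then
$$\dot z=\tfrac\beta2(1-z^2)\,E_z\,\mathrm{sgn}\sum_{j\ne i}a^j.$$
The derivative of the right side at $z=0$ is $\beta\mu/2$, where $\mu$ is the expected absolute value of a sum of $N-1$ independent fair signs. Hence $\gamma\ge\beta\mu$. By Szarek [18], $\mu\ge\sqrt{(N-1)/2}$.

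## 6 Issues for Further Research

For two players the largest possible expansion exponent is exactly $\beta$. For $N\ge3$ we have located it only between $\beta\sqrt{(N-1)/2}$ and $\beta\sqrt{N-1}$. Its exact value remains to be found. We have also not shown that the bound for the biological model in Proposition 2 is optimal.

Proposition 5 concerns convergence which is uniform in the initial state, and the initial states in its proof vary with $\theta$. From a particular initial state the approximation may last much longer. It would be useful to characterise the horizon of a given trajectory.

Finally, we have excluded negative payoffs. Börgers and Sarin describe a probability matching term which then enters the limiting equation. Our proofs use the multiplicative form of the replicator equation, which this term destroys, so that case will need a different argument.
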